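# Is Search Necessary for Efficient Reinforcement Learning? The Computational Role of Backtracking in Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Most reinforcement learning methods for language models sample a batch of responses for each prompt and then update the policy. Search-based methods instead inspect their rollouts, return to a chosen prefix, and branch again. We ask whether a better loss or policy representation can replace this serial computation. We study autoregressive linear softmax policies with response length $H$, which Foster, Mhammedi and Rohatgi (2025) showed to be efficiently learnable with unrestricted resets. We measure *search depth*, the number of successive batches of rollouts spent on one prompt.

1. *Necessity of deep search.* If local pseudorandom generators with polynomial stretch exist, every polynomial-time learner needs search depth $H/\mathrm{polylog}(H)$. This holds for any loss, any policy representation and any polynomial batch size, with a vocabulary of polylogarithmic size.
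2. *A matching upper bound.* Depth $H+1$ suffices for polynomial time.
3. *Computational benefits of critics.* If the features also represent the optimal value function, one rollout per prompt suffices for polynomial time.
4. *A computational-statistical gap.* With unbounded computation, depth two suffices for polynomial sample complexity.

## 1 Introduction

PPO, GRPO, Online DPO and its exploratory variant XPO collect data in the same way (Schulman et al., 2017; Shao et al., 2024; Guo et al., 2024; Xie et al., 2024). They fix a policy, generate responses to a prompt in parallel, and score them. The alternative is to search at inference time, using the outcome of some rollouts to decide where the next ones should branch. Search is serial and therefore expensive, so one would like to know whether it is ever needed.

**The role of inference-time computation.** Foster et al. (2025) gave two pieces of evidence that it is.

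- For sequence-level linear softmax policies with a constrained parameter set, they proved under the randomized Exponential Time Hypothesis that no algorithm that explores with members of the class is efficient.
- For autoregressive linear softmax policies, they gave a polynomial-time algorithm, MTSS, that repeatedly resets to stored prefixes.

Their lower bound no longer applies once the learner changes its policy representation, and they asked whether some other representation admits an efficient training-time method. Their results also leave open whether the resets in MTSS are needed. We therefore ask:

> *Can any training-time method, with any policy representation, match the efficiency of inference-time search? If not, how much search is required?*

For autoregressive linear softmax policies, we show that the answer to the first question is no, under a standard cryptographic assumption. We answer the second up to polylogarithmic factors.

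### 1.1 Background: Autoregressive Linear Softmax Policies

A prompt is drawn as $x\sim\rho$, and a response is a sequence $y\in\mathcal A^H$ over a finite vocabulary. A *prefix* is $s=(x,a_1,\dots,a_h)$, and $sa$ denotes its extension by the token $a$. The base model $\pi_{\rm ref}(\cdot\mid s)$ has full support and comes with features $\phi(s,a)\in\mathbb R^d$ of norm at most one.

A reward query for $(x,y)$ returns an independent $r\in[0,1]$ with mean $r^\star(x,y)$. For $\beta\in(0,1]$, the objective is
$$J_\beta(\pi)=\mathbb E_\pi[r^\star]-\beta\,\mathrm{KL}(\pi\,\|\,\pi_{\rm ref}).$$
Let $V^\star(s)=\beta\log\mathbb E_{\pi_{\rm ref}}[e^{r^\star/\beta}\mid s]\in[0,1]$, which equals $r^\star$ on complete responses. The maximizer $\pi^\star$ satisfies the standard identities
$$\beta\log\frac{\pi^\star(a\mid s)}{\pi_{\rm ref}(a\mid s)}=V^\star(sa)-V^\star(s),\qquad J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\,\|\,\pi^\star).\tag{1}$$
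A policy is *$\varepsilon$-optimal* if the last quantity is at most $\varepsilon$. The linear softmax policies are
$$\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\exp\big(\langle\theta,\phi(s,a)\rangle/\beta\big).$$

**Assumption 1.1 (Policy realizability).** $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star$ with $\|\theta^\star\|\le B$, where $B\ge1$.

This is the assumption behind MTSS. Foster et al. allow one parameter per position. That model contains ours, and reduces to ours by concatenating the parameters. MTSS runs in time polynomial in the problem parameters and the *token-level coverage* $C_{\rm cond}=\sup_{s,a}\pi^\star(a\mid s)/\pi_{\rm ref}(a\mid s)$.

We also consider a stronger assumption, under which a linear critic is exact.

**Assumption 1.2 (Value realizability).** For some $\theta^\star$ with $\|\theta^\star\|\le B$, we have $V^\star(sa)=\langle\theta^\star,\phi(s,a)\rangle$ for all $s,a$.

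### 1.2 A Computational Framework for Search

As in Foster et al., the learner has only black-box access to the base model and its features.

**Definition 1.1 (Search depth).** A *decoding rule* is a randomized program that generates one response, called a *rollout*, from left to right. At each prefix $s$ it is shown $\pi_{\rm ref}(\cdot\mid s)$ and $(\phi(s,a))_{a\in\mathcal A}$. It may then choose any token, based on everything it has seen.

In one *round*, the learner takes a fresh prompt or an earlier one and submits any number of decoding rules. These run without communicating. The learner then receives everything they saw, and may query the rewards of their responses as often as it likes.

The learner has *search depth* $R$ if it spends at most $R$ rounds on each prompt it draws. Its output $\widehat\pi$ is a decoding rule. Its running time includes that of its rules, and also bounds that of $\widehat\pi$.

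Rules may depend arbitrarily on earlier data, and may have prefixes and shared random bits built in. One round can therefore produce a tree of responses with long common prefixes. The total number of training iterations is unrestricted.

Every training-time method that uses each prompt once has depth one, whatever its loss, bonus, critic or architecture. So do best-of-$N$ and rejection sampling. VinePPO (Kazemnejad et al., 2024) has depth two. Beam search, whose rollouts interact at every token, has depth of order $H$.

### 1.3 Contributions

**Necessity of deep search (Section 2).** Our main result is that polynomial-time learning under Assumption 1.1 requires depth $H/\mathrm{polylog}(H)$. In this setting, no policy representation makes training-time exploration efficient, and the resets in MTSS cannot be removed.

**Efficient learning with search or a critic (Section 3).** Depth $H+1$ suffices, so the lower bound is nearly tight. Under Assumption 1.2, the required depth drops to one.

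**Statistical efficiency of shallow search (Section 4).** Two rollouts per prompt always contain enough information. The barrier in the main result is therefore purely computational.

| Assumption | Search depth | Samples | Time |
|---|---|---|---|
| Policy realizability | $2\le R\le H/\mathrm{polylog}(H)$ | polynomial | superpolynomial (conditional) |
| Policy realizability | $H+1$ | polynomial | polynomial |
| Value realizability | $1$ | polynomial | polynomial |

### 1.4 Notation

Logarithms are natural unless marked otherwise. We write $\mathrm{osc}_a f(a)=\max_a f(a)-\min_a f(a)$. The Hamming distance between sign vectors is $\mathrm{dist}(v,\sigma)=\sum_j(1-v_j\sigma_j)/2$. Running times in upper bounds count arithmetic operations.

## 2 Shallow Search Cannot Be Computationally Efficient

We use Goldreich's (2000) generator, in the form assumed by Daniely and Vardi (2021). Applebaum and Lovett (2016) give supporting evidence. A *hyperedge* is an ordered $k$-tuple of distinct elements of $[n]$.

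**Assumption 2.1 (Local pseudorandom generators).** For every $t>1$ there are a constant $k$ and a predicate $g:\{\pm1\}^k\to\{\pm1\}$ with the following property. Draw $z\in\{\pm1\}^n$ and $n^t$ hyperedges $e_i$ uniformly and independently. Given the hyperedges, every probabilistic polynomial-time algorithm distinguishes $(g(z_{e_i}))_i$ from uniform bits with advantage at most $1/3$, for all large $n$.

**Theorem 2.1 (Necessity of deep search).** *Under Assumption 2.1, for every $C\ge1$ there is $C'$ such that the following holds. Consider instances that satisfy Assumption 1.1, have Bernoulli rewards, and obey*
$$d\le H^3,\qquad B,\ \beta^{-1}\le H^2,\qquad C_{\rm cond}\le|\mathcal A|\le(\log H)^{C'}.$$
*Suppose that on these instances a learner runs in time $H^C$ and has search depth at most $H/(\log H)^{C'}$. Then for every large $H$ there is such an instance on which*
$$\mathbb P\big[J_\beta(\pi^\star)-J_\beta(\widehat\pi)>1/100\big]>1/2.$$

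In particular, no polynomial-time learner has depth $H^{0.99}$. MTSS solves these instances in polynomial time.

**Proof sketch.** By (1), the reward of a response is an affine function of its log-likelihood ratio $X=\log(\pi^\star/\pi_{\rm ref})$. We design a tree of features in which every logit is a cubic polynomial in a secret key. Each token then adds a key-dependent term to $X$, and the learner controls which term. If a response ended with these terms outstanding, its reward would leak the key.

We divide the response into stages of polylogarithmic length. In each stage, a gadget that we call the *eraser* cancels the outstanding terms, whichever tokens the learner picks. The stage closes by asking for a guess $w$ of a short subkey $\sigma$. The only key-dependent part of $X$ that remains is proportional to
$$\mathrm{dist}(m,\sigma)-\mathrm{dist}(w,\sigma),$$
where $m$ is a pseudorandom string. If $w=m$, this part vanishes and we end the response.

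A rollout cannot predict $m$, so it ends within polylogarithmically many new stages. A learner that backtracks can revise an unlucky guess, but each round advances it only this far. Useful rewards first appear after the last stage.

The main difficulty is the length of the subkey. It must be short, so that $w=m$ is likely. However, the eraser fails if the learner stumbles on the subkey, and for a short subkey this happens often enough to leak information. We use a pseudorandom hash of the subkey to interrupt the eraser before it can fail. A second eraser, with a long key, cleans up after each stage. The full proof is in Appendix B.

## 3 Computational Benefits of Search and of Critics

**Theorem 3.1 (Linear depth suffices).** *Under Assumption 1.1, there is a learner with search depth $H+1$ that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, in time $\mathrm{poly}(d,H,|\mathcal A|,\beta^{-1},\varepsilon^{-1},\log(B/\delta))$.*

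This algorithm rearranges the ideas of MTSS so that it can discard each prompt after one descent. We include it to show that Theorem 2.1 is nearly tight.

**Theorem 3.2 (A critic replaces search).** *Under Assumption 1.2, the same guarantee holds with one rollout per prompt.*

The algorithm follows the current policy until some token has an uncertain value. From then on it always takes the token whose value is most uncertain. If uncertainty persists to the end, the reward is informative. If it disappears along the way, the Bellman equation at some prefix gives an informative linear constraint at no cost.

Assumption 1.1 says that *differences* of values between sibling prefixes are linear. Assumption 1.2 says that the values themselves are. Theorems 2.1 and 3.2 show that this distinction changes the required search depth from nearly $H$ to one.

## 4 Shallow Search Is Statistically Efficient

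**Theorem 4.1 (Two rollouts suffice statistically).** *Under Assumption 1.1, there is a computationally unbounded learner with search depth two and two rollouts per prompt that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\mathrm{poly}(d,H,B,\beta^{-1},\varepsilon^{-1},\log(1/\delta))$ prompts and reward queries.*

The learner maintains a distribution over the surviving parameters, given by an entropy-regularized optimal design. It steers the second rollout so that these parameters disagree about the reward difference between the two rollouts. Each phase eliminates an inverse-polynomial fraction of the design's mass, which lowers the design objective by a comparable amount.

## 5 Discussion

For autoregressive linear softmax policies, shallow sampling collects enough information to learn, but an efficient learner cannot always use it. Deep search produces data that can be fitted by linear regression.

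**Scope of the lower bound.** Theorem 2.1 is conditional, worst-case and black-box. It gives superpolynomial, not exponential, hardness. It also uses reward noise to hide errors of size $H^{-\omega(1)}$.

**Open questions.** We do not know whether bounded depth always suffices in quasipolynomial time. We also do not know whether the lower bound holds for a binary vocabulary.

## A Additional Related Work

**Lower bounds for post-training.** The training-time lower bound of Foster et al. (2025) concerns sequence-level policies and uses a different hardness assumption, so it is formally incomparable to Theorem 2.1. It restricts the policies used for exploration, whereas we restrict only the adaptivity between rollouts.

Rege (2026) separates root-start sampling from prefix access. That separation comes from prefixes the generator rarely reaches on its own. Our rollouts may choose any token, and Theorem 4.1 shows that no statistical barrier remains at depth two. Doron-Arad et al. (2026) prove cryptographic hardness for learning logistic autoregressive generators from passive end-to-end samples.

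**Linear value functions and resets.** The lower bounds of Weisz et al. (2021, 2022) and Kane et al. (2022) hold even with resets. They rely on superpolynomially small action gaps, and MTSS shows that this source of hardness disappears under regularization. Wang et al. (2021) separate resets from episodic access statistically, using random transitions that end episodes early. Golowich et al. (2024) and Rohatgi and Foster (2025) together give a computational benefit of resets in Block MDPs, relative to a regression oracle.

Our transitions are deterministic, and our lower bound allows polynomially many resets in each round. For the upper bounds, Wen and Van Roy (2013) treat unregularized linear value functions with deterministic transitions and rewards. Theorem 3.2 uses regularization to tolerate noise.

**Borrowed techniques.** The forced bit flips in our eraser come from the hypercube construction of Weisz et al. (2022). Fixing a guess of the learner's final choice in advance is the simulation strategy for zero-knowledge proofs of Goldreich et al. (1991). Our upper bounds use the observation of Foster et al. (2025) that regularization makes estimation errors propagate at second order. The design in Appendix D modifies that of Kiefer and Wolfowitz (1960).

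## B Proofs from Section 2

### B.1 Preliminaries

Take $k$ and $g$ from Assumption 2.1 with $t=\lceil C\rceil+3$. Let $n=H$ be large, and set
$$\Lambda=\lceil\log^2n\rceil,\qquad N=60\Lambda^3,\qquad K=16N\Lambda^2,\qquad K_1=5K\Lambda^2,$$
$$\ell=\lceil\log_2(2N\Lambda)\rceil,\qquad \lambda=k\ell,\qquad L=\lfloor n/(10N\Lambda)\rfloor,\qquad|\mathcal A|=2^\lambda.$$
Since $\lambda=O(k\log\log n)$, we have $(2k+1)\lambda\le\Lambda\le|\mathcal A|=\mathrm{polylog}(n)$. Prompts are uniform on $\{0,1\}^n$.

The *key* $z\in\{\pm1\}^{n+\Lambda}$ is uniform. Its first $n$ bits are the seed of the generator, and its last $\Lambda$ bits are the *lock*. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P|$ on sign vectors.

**Nodes.** At each prefix we specify a *node*. It has $J\le|\mathcal A|$ *options* with logits $f_1,\dots,f_J$, each a polynomial of degree at most three evaluated at $z$. The tokens are partitioned among the options, and each option has total base probability $1/J$. A token's logit is that of its option. To *end* a response means to give all its remaining nodes a single option with logit zero.

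Let $\pi_z$ be the policy that tilts $\pi_{\rm ref}$ by the exponentials of these logits. Let $X$ be the log-likelihood ratio of the current prefix under $\pi_z$ and $\pi_{\rm ref}$. Choosing option $i$ adds to $X$ the amount
$$f_i-\log\Big(\frac1J\sum_je^{f_j}\Big)\ \in\ \big[f_i-f_{\max},\ f_i-f_{\max}+\log J\big].\tag{2}$$
Suppose exactly $q$ options attain $f_{\max}$ and the others are smaller by at least $\Lambda$. Then, up to an error of at most $Je^{-\Lambda}$, this amount equals
$$f_i-f_{\max}+\log(J/q).\tag{3}$$

We write $\approx$ for equality up to three kinds of error: those in (3), those from rounding logarithms to precision $2^{-\Lambda}$, and discarded terms of size at most $2^{-\Lambda}NK$. These errors only add. There are $O(n)$ of them along a response, so their total is uniformly $n^{-\omega(1)}$.

### B.2 The Eraser

The eraser takes two inputs:

- a list $S$ of $\mu\le\Lambda$ key positions, possibly with repetitions, for which we write $\sigma=z_S$;
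- a polynomial $P$ of degree at most two with $\|P\|\le NK/4$.

Its purpose is to add $P(z)$ to $X$. It maintains the fraction $c$ that remains to be added, starting from $c=1$, and performs $\Lambda$ *passes* of the following form.

1. Set $p=2cP/N$ and $v=(1,\dots,1)\in\{\pm1\}^\mu$.
2. Repeat $N$ times:
   - *Check.* The caller inspects $v$ and may *interrupt*. In that case the eraser skips to step 3, and returns after step 4.
   - *Counting node.* The options are $i\in[\mu]$, with logits $-2\Lambda(i-\mathrm{dist}(v,\sigma))^2-\log i$.
   - *Flip node.* The options are $j\in[\mu]$, with logits $(p-K)\mathbf 1\{v_j=\sigma_j\}$. The chosen coordinate $v_j$ is then negated.
3. Let $N'$ be the number of flips made in this pass, and let $I=\{j:v_j=-1\}$. For each $j\in[\mu]$, present a *substitution node*. Its options are $a_j\in\{\pm1\}$, with logits $(p\,a_j\mathbf 1\{j\in I\}-K)\mathbf 1\{a_j\ne\sigma_j\}$.
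4. Update $c\leftarrow c\,\big(N-N'-\sum_{j\in I}a_j\big)/N$.

The indicators involving $\sigma$ are affine in $z$, so all logits have degree at most three.

**Lemma B.1.** *Suppose $v\ne\sigma$ at every check that is not interrupted. Then, for every choice of tokens, the eraser changes $X$ by*
$$\approx(1-c)P(z)+Q(\sigma)+\gamma.$$
*Here $Q$ is a polynomial in $\mu$ variables of degree at most two, with $\|Q\|\le2K\Lambda^2$. The triple $(c,Q,\gamma)$ is efficiently computable from the chosen options and the time of interruption. We always have $|c|\le1$, and $|c|\le2^{-\Lambda}$ if there is no interruption.*

**Proof.** Since $|I|\le\min\{N',\Lambda\}$, we have $0\le N'+\sum_{j\in I}a_j\le2N$. Hence $|c|$ never increases. In a complete pass it is multiplied by at most $\Lambda/N\le1/2$. It follows that $\|p\|\le K/2$ throughout, and every nonzero logit at a flip or substitution node lies in $[-3K/2,-K/2]$.

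Consider one repetition of step 2, and let $D=\mathrm{dist}(v,\sigma)\ge1$. At the counting node the unique maximum is $-\log D$, attained at $i=D$. The other logits are at most $-2\Lambda$. At the flip node, exactly $D$ options attain the maximum, which is zero.

By (3), the first node contributes a term $+\log D$ and the second contributes $-\log D$. These cancel, and together the two nodes add
$$\approx-2\Lambda(i-D)^2-\log i+2\log\mu+(p-K)\mathbf 1\{v_j=\sigma_j\}.$$

Call a flip *wrong* if $v_j=\sigma_j$ beforehand. A wrong flip increases $\mathrm{dist}(v,\sigma)$ by one, and any other flip decreases it by one. Over the pass, the distance changes by $\sum_{j\in I}\sigma_j$. The number of wrong flips is therefore
$$\tfrac12\Big(N'+\sum_{j\in I}\sigma_j\Big).\tag{4}$$

Each substitution node adds approximately its chosen logit plus $\log 2$. Moreover, $a_j\mathbf 1\{a_j\ne\sigma_j\}=(a_j-\sigma_j)/2$. Combining this with (4), the terms of the pass that contain $p$ sum to
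$$\frac p2\Big(N'+\sum_{j\in I}a_j\Big)=(c_{\rm old}-c_{\rm new})P(z).$$
These terms telescope over the passes to $(1-c)P(z)$.

Apart from computable constants, the remaining terms of the pass are
$$-\frac K2\sum_{j\in I}\sigma_j-K\,\mathrm{dist}(a,\sigma)-2\Lambda\sum_{\text{counting nodes}}\big(i-\mathrm{dist}(v,\sigma)\big)^2.$$
As a polynomial in $\sigma$, this has norm at most $3K\Lambda/2+8N\Lambda^3=2K\Lambda$. Summing over the passes gives $Q$. ∎

### B.3 The Hard Instance

A response consists of at most $2L$ *stages*. For every prefix at which a stage begins, draw hyperedges $e_1,\dots,e_\ell,e'_1,\dots,e'_\lambda$ uniformly and independently. These draws are a fixed part of the instance.

Let $S$ be the concatenation of $e_1,\dots,e_\ell$, and define
$$\sigma=z_S\in\{\pm1\}^\lambda,\qquad b=\big(g(z_{e_i})\big)_{i\le\ell},\qquad m=\big(g(z_{e'_j})\big)_{j\le\lambda}.$$
Let $G:\{\pm1\}^\lambda\to\{\pm1\}^\ell$ apply $g$ to consecutive blocks of length $k$, so that $b=G(\sigma)$.

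Each stage inherits a polynomial $P$, which is zero for the first stage, and proceeds as follows.

1. *Clean-up.* Run the eraser on $P$ with the lock positions. If $v$ equals the lock at a check, end the response. We then say that it *opens the lock*.
2. *Commitment.* For each $j\in[\lambda]$, present a node with options $u\in\{\pm1\}^k$ and logits
$$f_{j,u}=-2K_1\,\mathrm{dist}(u,z_{e'_j})-K_1\mathbf 1\{g(u)\ne\sigma_j\}.$$
Let $u_j$ be the chosen option. Set $P_1=-Q_0-\sum_jf_{j,u_j}$, where $Q_0$ is the polynomial returned by the clean-up eraser.
3. *Erasure.* Run the eraser on $P_1$ with the list $S$. Interrupt at the first check with $G(v)=b$. Let $c$ and $Q$ be its outputs.
4. *Guess.* Present a node with options $w\in\{\pm1\}^\lambda$ and logits $-K_1\,\mathrm{dist}(w,\sigma)+Q(w)$.
5. *Exit.* If the stage index exceeds $L$, step 3 was not interrupted, and $w=m$, end the response. We then say that it *stops*. Otherwise, pass to the next stage the polynomial
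$$P=cP_1-K_1\big(\mathrm{dist}(m,z_S)-\mathrm{dist}(w,z_S)\big),$$
in which $m$ and $w$ are treated as constants.

A response that leaves stage $2L$ without stopping is ended, and we say that it *escapes*. A stage has at most $2\Lambda(2N+\Lambda)+\lambda+1\le5N\Lambda$ nodes, so all stages fit within $H$ tokens.

The *record* of a prefix consists of its tokens, together with the hyperedges and the bits $(b,m)$ of the stages it has entered. Until the lock is opened, the coefficients of every logit are efficiently computable from the record, without knowing $z$.

**Lemma B.2 (Stopped responses can be simulated).** *Every input polynomial to an eraser has degree at most two and norm at most $NK/4$. For every response that stops, $X\approx\gamma$ for a number $\gamma$ that is efficiently computable from its record.*

**Proof.** Below, $\gamma$ denotes a number computable from the record, whose value may change from line to line. We show by induction that every stage begins with $X\approx-P(z)+\gamma$, $\deg P\le2$ and $\|P\|\le NK/4$. This holds for the first stage.

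Suppose the lock is not opened. By Lemma B.1, after step 1 we have $X\approx Q_0+\gamma$.

At the $j$th commitment node, the option $u=z_{e'_j}$ has logit $-K_1\mathbf 1\{m_j\ne\sigma_j\}$. Every other option has logit at most $-2K_1$. By (3), after step 2,
$$X\approx K_1\,\mathrm{dist}(m,\sigma)-P_1(z)+\gamma.$$
Here $\deg P_1\le2$ and
$$\|P_1\|\le2K\Lambda^2+(2k+1)\lambda K_1\le2K_1\Lambda\le NK/4.$$

Since $G(\sigma)=b$, every uninterrupted check in step 3 has $v\ne\sigma$. By Lemma B.1, after step 3,
$$X\approx K_1\,\mathrm{dist}(m,\sigma)-cP_1(z)+Q(\sigma)+\gamma.$$

At the guess node, $w=\sigma$ is the unique maximizer, by a margin of at least $K_1-4K\Lambda^2\ge\Lambda$. This node therefore adds approximately $-K_1\,\mathrm{dist}(w,\sigma)+Q(w)-Q(\sigma)+\lambda\log2$. Since $Q(w)$ is computable from the record,
$$X\approx K_1\big(\mathrm{dist}(m,\sigma)-\mathrm{dist}(w,\sigma)\big)-cP_1(z)+\gamma.$$

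If the response stops, then $w=m$ and $|c|\le2^{-\Lambda}$, so $X\approx\gamma$. Otherwise $X\approx-P(z)+\gamma$ for the new polynomial $P$, and $\|P\|\le3K_1\Lambda=NK/4$. ∎

We now define the features and rewards. Set
$$W=LKN\Lambda,\qquad\beta=\frac1{17W},\qquad r^\star=\frac{16}{17}+\beta X,$$
and let rewards be Bernoulli with mean $r^\star$.

Every logit has norm at most $K_1\Lambda$. Let $\phi(s,a)$ be its coefficient vector in the multilinear monomials of degree at most three, divided by $K_1\Lambda$. Let $\theta^\star$ be $\beta K_1\Lambda$ times the vector of these monomials evaluated at $z$. Then $\|\phi\|\le1$ and $\pi_{\theta^\star}=\pi_z$.

**Lemma B.3.** *The instance satisfies Assumption 1.1 and the parameter bounds of Theorem 2.1, and $J_\beta(\pi^\star)=16/17$. Every $1/100$-optimal policy opens the lock with probability at least $1/600$.*

**Proof.** Eraser logits lie in $[-3K/2,0]$. By (2), the commitment and guess nodes of a stage decrease $X$ by at most $2K_1\Lambda$ in total. Hence a stage decreases $X$ by at most
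$$\tfrac32K\cdot5N\Lambda+2K_1\Lambda\le8KN\Lambda.$$
Each node increases $X$ by at most $\log|\mathcal A|\le\Lambda$. Thus $-16W\le X\le10LN\Lambda^2=o(W)$, and $r^\star\in[0,1]$.

Since $\pi_{\rm ref}\,e^X=\pi_z$ is a probability distribution, we have $\pi^\star=\pi_z$ and $V^\star(x)=16/17$ for every prompt. For large $n$ we have $d\le n^3$, $\beta^{-1}\le n^2$ and $\|\theta^\star\|\le\sqrt d$. By (2), $C_{\rm cond}\le|\mathcal A|$.

A response that does not open the lock completes at least $L$ clean-ups. By (4), these contain at least $L\Lambda(N-\Lambda)/2$ wrong flips, each with $f_i-f_{\max}\le-K/2$. By (2),
$$X\le-\big(\tfrac14-o(1)\big)W\le-W/5,$$
so its mean reward is at most $16/17-1/85$. A policy that opens the lock with probability $q$ therefore has $J_\beta\le16/17-1/85+q$. Finally, $1/85-1/100>1/600$. ∎

### B.4 Proof of Theorem 2.1

Extend the learner so that, after producing $\widehat\pi$, it runs $\widehat\pi$ once on each of $n$ fresh prompts. We enforce its time and depth bounds on all inputs. It then makes at most $2n^C$ rollouts and enters at most $2n^{C+1}$ stages, each of which needs $\ell+\lambda$ hyperedges. The total is less than $n^t$.

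**The simulator.** The simulator receives $n^t$ hyperedges, each with a challenge bit, and runs the extended learner.

- When a stage is first entered, it assigns unused hyperedges to that stage and uses their challenge bits as $(b,m)$.
- It computes features from the record, and treats the lock as never opened.
- It answers reward queries on stopped responses with Bernoulli variables of mean $16/17+\beta\gamma$, clipped to $[0,1]$, where $\gamma$ is computed as in Lemma B.2.
- It halts and accepts if some rollout escapes. Otherwise it rejects.

The simulator runs in polynomial time.

**Lemma B.4.** *Let $j_0=2^{\lambda+1}\Lambda$. If the challenge bits are uniform and the search depth satisfies $R\le L/j_0$, the simulator accepts with probability $o(1)$.*

**Proof.** With uniform challenge bits, we may regard every stage of the tree as having its own independent uniform pair $(b,m)$. The prompts drawn are distinct with probability $1-o(1)$.

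Fix a round, and condition on all earlier rounds. Let $h$ be the larger of $L$ and the largest stage index entered so far on this round's prompt. Consider a single rollout of the round. When it enters a stage with index greater than $h$, the pair $(b,m)$ is independent of its rule and of everything it has seen. Here we use that rollouts in a round do not communicate.

Until an interruption occurs, the rollout's view of the stage does not depend on $b$. There are at most $N\Lambda$ checks in step 3, so an interruption has probability at most $N\Lambda2^{-\ell}\le1/2$. The rollout's view does not depend on $m$ until it has chosen $w$. Hence it stops in this stage with conditional probability at least $2^{-\lambda-1}$.

The rollout therefore survives $j_0$ such stages with probability at most $e^{-\Lambda}$. By a union bound over all rollouts, with probability $1-o(1)$ every round increases $h$ by at most $j_0$. Counting an escape as entering stage $2L+1$, we get $h\le L+Rj_0\le2L$, so nothing escapes. ∎

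Since $L/j_0=n/\mathrm{polylog}(n)$, we can choose $C'$ so that Lemma B.4 applies and $|\mathcal A|\le(\log n)^{C'}$. By Assumption 2.1, the simulator then accepts with probability at most $1/3+o(1)$ when its bits come from the generator.

Couple that simulation with a real execution on the random instance, using the same seed, hyperedges, prompts and internal randomness. Couple the rewards maximally. The two executions agree until one of three events occurs.

1. *Some clean-up check has $v$ equal to the lock.* The simulation is independent of the lock, so this has probability at most $\mathrm{poly}(n)\,2^{-\Lambda}=o(1)$.
2. *A reward for a stopped response differs.* By Lemma B.2, this has probability at most $\mathrm{poly}(n)\,n^{-\omega(1)}=o(1)$.
3. *Some rollout escapes.* This has probability at most $1/3+o(1)$.

The real execution can open the lock only if one of these events occurs. It therefore does so with probability at most $1/3+o(1)$.

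If $\widehat\pi$ is $1/100$-optimal, Lemma B.3 shows that one of the $n$ final rollouts opens the lock with probability $1-o(1)$. So $\widehat\pi$ is $1/100$-optimal with probability at most $1/3+o(1)<1/2$. Averaging over the random instance yields a fixed instance with the same bound. ∎

## C Proofs from Section 3

### C.1 Technical Lemmas

Suppose $\mathrm{osc}_a\langle\theta-\theta',\phi(s,a)\rangle\le u$. Hoeffding's lemma gives
$$\beta\,\mathrm{KL}\big(\pi_{\theta'}(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s)\big)\le\frac{u^2}{8\beta}.\tag{5}$$

Given $\widehat\theta$ and a set of *uncertain* prefixes of length less than $H$, define the *truncated policy* as follows. It follows $\pi_{\widehat\theta}$ until it reaches an uncertain prefix, and follows $\pi_{\rm ref}$ from there. We call the other incomplete prefixes *confident*.

**Lemma C.1.** *Suppose $\mathrm{osc}_a\langle\theta^\star-\widehat\theta,\phi(s,a)\rangle\le2\eta$ at every confident prefix, and that $\pi_{\widehat\theta}$ reaches an uncertain prefix with probability $q$. Then the truncated policy is $\big(H\eta^2/(2\beta)+q\big)$-optimal.*

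**Proof.** Apply the chain rule to the divergence in (1). By (5), each step before the first uncertain prefix contributes at most $\eta^2/(2\beta)$. The continuation from an uncertain prefix $s$ contributes $V^\star(s)-\mathbb E_{\pi_{\rm ref}}[r^\star\mid s]\le1$. ∎

### C.2 A Common Template

Set $\kappa=2H\eta^2/\beta$ and $M=\lceil c_0d\log(2+B/\kappa)\rceil$, where $c_0$ is a large absolute constant. Choose
$$\eta\le\min\Big\{\frac{\beta}{8H^2\sqrt M},\ \sqrt{\frac{\beta\varepsilon}{H}}\Big\}.$$
Since $M$ depends only logarithmically on $\eta$, we can take $\eta^{-1}=\mathrm{poly}(d,H,\beta^{-1},\varepsilon^{-1},\log(2B))$.

A *measurement* is a pair $(\psi,o)$ with $\|\psi\|\le2$ and $|o-\langle\theta^\star,\psi\rangle|\le\kappa$. Given at most $M$ measurements, define
$$\Sigma=\frac{\kappa^2}{B^2}I+\sum_i\psi_i\psi_i^\top,\qquad\widehat\theta=\Sigma^{-1}\sum_io_i\psi_i,\qquad\omega(\psi)=2\kappa\sqrt M\,\|\psi\|_{\Sigma^{-1}}.$$
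The measurement errors contribute at most $\kappa\sqrt M$ to $\|\widehat\theta-\theta^\star\|_\Sigma$, and the regularizer contributes at most $\kappa$. Hence $|\langle\widehat\theta-\theta^\star,\psi\rangle|\le\omega(\psi)$ for every $\psi$.

Call a new measurement *informative* if $\omega(\psi)\ge\eta/(2H)$. By the choice of $\eta$, it then satisfies $\|\psi\|_{\Sigma^{-1}}\ge1$, so adding it at least doubles $\det\Sigma$. After $i$ informative measurements, the determinant-trace inequality (see Abbasi-Yadkori et al., 2011) gives
$$2^i\le\Big(1+\frac{4iB^2}{d\kappa^2}\Big)^d,$$
which forces $i<M$.

Both algorithms proceed in phases. In each phase they follow $\pi_{\widehat\theta}$ on up to $\lceil(2/\varepsilon)\log(2M/\delta)\rceil$ fresh prompts, one at a time. If no rollout reaches an uncertain prefix, they return the truncated policy. Otherwise they extract an informative measurement from the first prompt on which one does, and begin a new phase.

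It remains to define uncertainty so that Lemma C.1 applies, and to extract each measurement with failure probability at most $\delta/(2M)$. Given this, there are at most $M$ phases unless an extraction fails. The probability that one of these phases returns a policy with $q>\varepsilon/2$ is at most $\delta/2$. Lemma C.1 then gives $\varepsilon$-optimality with probability at least $1-\delta$.

### C.3 Proof of Theorem 3.1

Call $s$ uncertain if $\omega(\psi)>2\eta$ for some $\psi=\phi(s,a)-\phi(s,a')$. Then Lemma C.1 applies. By (1), $\langle\theta^\star,\psi\rangle=V^\star(sa)-V^\star(sa')$.

Given an uncertain prefix $s$ and such a pair $a,a'$, spend one round on $n_1$ rollouts of $\pi_{\widehat\theta}$ from each of $sa$ and $sa'$. If any of them reaches an uncertain prefix beyond $s$, replace $s$ by that prefix and repeat. The prefix grows each time, so this takes at most $H$ rounds beyond the first.

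In the last round, all continuations are confident. Query one reward $r$ for each rollout, and form
$$Z=r-\beta\sum\log\frac{\pi_{\widehat\theta}}{\pi_{\rm ref}},$$
where the sum runs over its continuation. Let $o$ be the average of $Z$ from $sa$ minus the average from $sa'$.

The last round is selected by the data, so we analyze a variable that is defined in every round. For a rollout from $sa$, let $Z^\circ=Z$ if its continuation is confident throughout. Otherwise let $Z^\circ$ be $V^\star$ at its first uncertain prefix, minus $\beta\sum\log(\pi_{\widehat\theta}/\pi_{\rm ref})$ up to that prefix.

By (1), $Z^\circ-V^\star(sa)$ is mean-zero reward noise plus a sum of terms $\beta\log(\pi^\star/\pi_{\widehat\theta})$ at confident prefixes. Each such term is at most $2\eta$ in absolute value. By (5), its conditional mean lies in $[-\eta^2/(2\beta),0]$. Thus
$$|Z^\circ-V^\star(sa)|\le3,\qquad|\mathbb EZ^\circ-V^\star(sa)|\le\kappa/4,$$
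and the same holds for $sa'$.

Take $n_1=O(\kappa^{-2}\log(HM/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta/(2M)$, in every round both averages of $Z^\circ$ are within $\kappa/4$ of their means. In the last round $Z^\circ=Z$, so $(\psi,o)$ is an informative measurement. ∎

### C.4 Proof of Theorem 3.2

Call $s$ uncertain if $\omega(\phi(s,a))>\eta$ for some $a$. Assumption 1.2 implies Assumption 1.1, so Lemma C.1 applies. The decoding rule follows $\pi_{\widehat\theta}$ until the first uncertain prefix. From there on it always chooses the token that maximizes $\omega(\phi(s,a))$.

For a prefix $s=s'a$, write $\phi_s=\phi(s',a)$. At each confident prefix $s$ that follows the first uncertain one, define
$$\psi_s=\phi_s-\mathbb E_{a\sim\pi_{\widehat\theta}(\cdot\mid s)}\,\phi(s,a),\qquad o_s=-\beta\,\mathrm{KL}\big(\pi_{\widehat\theta}(\cdot\mid s)\,\|\,\pi_{\rm ref}(\cdot\mid s)\big).$$
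By Assumption 1.2, (1) and (5),
$$\langle\theta^\star,\psi_s\rangle-o_s=\beta\,\mathrm{KL}\big(\pi_{\widehat\theta}(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big)\in\Big[0,\frac{\eta^2}{2\beta}\Big].$$
So $(\psi_s,o_s)$ is a measurement. If one of these is informative, we use it.

Otherwise, convexity of $\omega$ gives
$$\max_a\omega(\phi(s,a))\ge\omega(\phi_s)-\frac{\eta}{2H}$$
at each such prefix. After an uncertain prefix, the chosen feature has $\omega>\eta$. The complete response $s=(x,y)$ therefore has $\omega(\phi_s)\ge\eta/2$.

Since $\langle\theta^\star,\phi_s\rangle=r^\star(x,y)$, averaging $O(\kappa^{-2}\log(M/\delta))$ reward queries on this response gives an informative measurement with probability at least $1-\delta/(2M)$. ∎

## D Proofs from Section 4

Let $\Theta_0$ be a $\zeta$-net of the ball of radius $B$, contained in that ball, with $\log|\Theta_0|\le D:=d\log(3B/\zeta)$. Let $\theta^\circ\in\Theta_0$ be within $\zeta$ of $\theta^\star$. Set
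$$\eta=\min\Big\{\frac{\beta}{H\sqrt D},\ \sqrt{\frac{\beta\varepsilon}H}\Big\},\qquad\xi=\frac{\eta}{8\sqrt D},\qquad\alpha=\frac{\varepsilon\xi^2}{80}.$$
Choose $\zeta$ inverse-polynomially small, so that $4H\zeta\le\sqrt\alpha$. This is possible because $D$ depends only logarithmically on $\zeta$. It implies $16D\zeta^2\le\eta^2$.

### D.1 An Entropy-Regularized Design

For a nonempty set $\Theta\subseteq\Theta_0$, let $\nu$ be the distribution on $\Theta$ that maximizes
$$\Psi(\nu)=\log\det\big(\zeta^2I+\mathrm{Cov}_\nu\big)+\mathrm{Ent}(\nu),$$
where $\mathrm{Ent}$ is Shannon entropy. Let $\Psi(\Theta)$ be the maximum value, $\widehat\theta$ the mean of $\nu$, and $\Gamma=\zeta^2I+\mathrm{Cov}_\nu$. All values of $\Psi$ lie in a fixed interval of length $3D$.

**Lemma D.1.**

1. *Every $\theta\in\Theta$ satisfies $\|\theta-\widehat\theta\|^2_{\Gamma^{-1}}\le2D$.*
2. *Every nonempty $\Theta'\subseteq\Theta$ satisfies $\Psi(\Theta')\le\Psi(\Theta)-\nu(\Theta\setminus\Theta')$.*

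**Proof.** The distribution $(1-\tau)\nu+\tau\delta_\theta$ has covariance
$$(1-\tau)\mathrm{Cov}_\nu+\tau(1-\tau)(\theta-\widehat\theta)(\theta-\widehat\theta)^\top.$$
At $\tau=0$, the derivative of its log-determinant term is at least $\|\theta-\widehat\theta\|^2_{\Gamma^{-1}}-d$. By concavity, its entropy is at least $\mathrm{Ent}(\nu)-\tau D$. Optimality of $\nu$ gives $\|\theta-\widehat\theta\|^2_{\Gamma^{-1}}\le d+D\le2D$.

For the second claim, let $f$ denote the log-determinant term. It is smooth, and it is concave because covariance is concave in the Loewner order. The entropy term forces $\nu$ to have full support. First-order optimality then says that $\nabla f(\nu)-\log\nu$ is constant on $\Theta$. For any $\nu'$ supported on $\Theta'$, it follows that
$$\Psi(\nu')\le f(\nu)+\langle\log\nu,\nu'-\nu\rangle+\mathrm{Ent}(\nu')=\Psi(\nu)-\mathrm{KL}(\nu'\,\|\,\nu)\le\Psi(\nu)+\log\nu(\Theta').$$
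The claim follows from $\log(1-u)\le-u$. ∎

### D.2 Steering the Second Rollout

Call $s$ uncertain if $\mathrm{osc}_a\langle\theta-\widehat\theta,\phi(s,a)\rangle>\eta$ for some $\theta\in\Theta$. Let $Y_\theta(s)$ be $\beta$ times the log-likelihood ratio of the prefix $s$ under $\pi_\theta$ and $\pi_{\rm ref}$. This is $2H$-Lipschitz in $\theta$. Write $\mathrm{sd}$ for the standard deviation over $\theta\sim\nu$, which is a seminorm.

On a fresh prompt, the first round draws $y'\sim\pi_{\rm ref}$. The second rollout follows $\pi_{\widehat\theta}$ until the first uncertain prefix. From there on it always chooses the token that maximizes
$$\Phi(sa):=\mathrm{sd}\big(Y_\theta(sa)-Y_\theta(x,y')\big).$$
Let $y$ be the resulting response, and let $\Delta_\theta=Y_\theta(x,y)-Y_\theta(x,y')$.

**Lemma D.2.** *If the second rollout reaches an uncertain prefix, then $\mathrm{sd}(\Delta_\theta)\ge\xi$.*

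**Proof.** At an uncertain prefix $s$, Lemma D.1 and the Cauchy–Schwarz inequality give a vector $\psi=\phi(s,a)-\phi(s,a')$ with
$$\eta^2<2D\big(4\zeta^2+\mathrm{sd}(\langle\theta,\psi\rangle)^2\big).$$
Hence $\mathrm{sd}(\langle\theta,\psi\rangle)\ge4\xi$. Since $Y_\theta(sa)-Y_\theta(sa')=\langle\theta,\psi\rangle$, the triangle inequality gives $\max\{\Phi(sa),\Phi(sa')\}\ge2\xi$.

At a confident prefix $s$,
$$\mathbb E_{a\sim\pi_{\widehat\theta}}Y_\theta(sa)=Y_\theta(s)+\beta\,\mathrm{KL}(\pi_{\widehat\theta}\,\|\,\pi_{\rm ref})-\beta\,\mathrm{KL}(\pi_{\widehat\theta}\,\|\,\pi_\theta),$$
where the divergences are between next-token distributions at $s$. The first divergence does not depend on $\theta$. By (5), the last term has absolute value at most $\eta^2/(8\beta)$. Convexity gives $\max_a\Phi(sa)\ge\Phi(s)-\eta^2/(8\beta)$.

Starting from the last uncertain prefix, the final value of $\Phi$ is therefore at least $2\xi-H\eta^2/(8\beta)\ge\xi$. ∎

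### D.3 Proof of Theorem 4.1

Start with $\Theta=\Theta_0$. In each phase, compute $\nu$, generate $(y',y)$ on $n_2$ fresh prompts, and query one reward for each response.

- If fewer than $\varepsilon n_2/4$ of the second rollouts reach an uncertain prefix, return the truncated policy.
- Otherwise, compute for each $\theta\in\Theta$ the average of $(\Delta_\theta-r+r')^2$. Remove every $\theta$ whose average exceeds the minimum by more than $3\alpha$.

Take $n_2$ polynomially large. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following holds in each of the first $1+40DH^2B^2/\alpha$ phases. The observed frequency of reaching an uncertain prefix is within $\varepsilon/8$ of its probability $q$, and every average loss is within $\alpha/2$ of its expectation. We work on this event.

By (1), $r-r'$ has conditional mean $\Delta_{\theta^\star}$. The expected loss of $\theta$ is therefore
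$$E(\theta):=\mathbb E(\Delta_\theta-\Delta_{\theta^\star})^2$$
plus a term that does not depend on $\theta$. Since $E(\theta^\circ)\le(4H\zeta)^2\le\alpha$, the parameter $\theta^\circ$ is never removed. Every $\theta$ with $E(\theta)>5\alpha$ is removed.

In a phase that does not return, $q\ge\varepsilon/8$. Lemma D.2 then gives
$$\mathbb E_{\theta\sim\nu}E(\theta)\ge\varepsilon\xi^2/8=10\alpha.$$
Since $E(\theta)\le64H^2B^2$, the removed parameters have $\nu$-mass at least $5\alpha/(64H^2B^2)$. By Lemma D.1, $\Psi(\Theta)$ decreases by at least this amount. Its total decrease is at most $3D$, so fewer than $40DH^2B^2/\alpha$ phases fail to return.

In the phase that returns, $q\le\varepsilon/2$. Since $\theta^\circ\in\Theta$, every confident prefix satisfies
$$\mathrm{osc}_a\langle\theta^\star-\widehat\theta,\phi(s,a)\rangle\le\eta+2\zeta\le2\eta.$$
By Lemma C.1, the returned policy is $\varepsilon$-optimal. ∎
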